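# Why Does Low Entanglement Suffice for a Locally Connected Neural Network? A Short Proof Based on Single Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Alexander, De La Vega, Razin and Cohen characterized, in terms of quantum entanglement, the data distributions on which a certain locally connected neural network can predict accurately. Their proof of sufficiency rests on the hierarchical singular value decomposition, which truncates a tensor at every edge of a tree. We give a short proof with no hierarchical truncation. We expand the tensor in the singular vectors of its individual axes and keep the largest terms; subadditivity of Shannon entropy then bounds the error. Together with elementary arguments for necessity, this gives a self-contained proof of the full theorem, with better constants. It also shows that the sufficient condition is needed only for single features, and that a shallow network already attains the promised accuracy.

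## 1 Introduction

Which data can a locally connected neural network of moderate width handle? Alexander, De La Vega, Razin and Cohen [1] answered this question for a network with polynomial non-linearity, which is equivalent to a tensor network on a binary tree. The nodes of the tree determine *canonical partitions* of the features. Their main theorem says that the network can fit a tensor only if its entanglement under these partitions is low, and that low enough entanglement guarantees a fit. Applied to a tensor built from the data distribution, this becomes a criterion for accurate prediction.

Sufficiency is the substantial direction. The known route has four steps:

1. Convert each entanglement bound into a bound on trailing singular values.
2. Attach a projection to each edge of the tree, and bound the error of the product of these non-commuting projections.
3. Check that, in a suitable order, later projections preserve the rank bounds imposed by earlier ones.
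4. Construct a tensor network from those rank bounds.

In [1], the last three steps are supplied by a theorem of Grasedyck [9].

We replace all four steps by a single truncation of a list of numbers. In the singular vectors of its individual axes, a unit tensor is a sum of orthogonal product tensors. Their squared norms form a probability distribution, and *the marginal entropies of this distribution are the entanglements of single axes*. If these are small, a few terms carry most of the norm. A tree network of width $R$ generates any sum of $R$ product tensors, by devoting one channel to each. The argument uses only the spectral theorem and the inequality $\ln x\le x-1$.

For necessity, we bound the entropy directly by the weight of the trailing singular values. This removes the singular value perturbation theorem and the entropy continuity theorem used in [1]. A Gaussian moment computation replaces the exact formula for the mean entanglement of a random tensor.

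Section 2 discusses earlier work and Section 3 fixes notation. Section 4 treats the fitting of tensors, Section 5 treats prediction, and Section 6 concludes. Appendix A covers data of arbitrary dimension, and Appendix B contains the deferred proofs.

## 2 Related Work

Error bounds for tensor networks without loops are usually proved by truncating each edge. See Verstraete and Cirac [17] for chains and Grasedyck [9] for trees. The simplest self-contained treatment of trees that we know is Barthel's [3]. It builds an exact tree representation by successive singular value decompositions, inserts a projection at every edge, and estimates the ordered product of the projections. Combined with the entropy lemma of [1], it yields the sufficiency theorem. Our proof needs neither an exact tree representation nor a product of projections.

The ingredients of our sufficiency proof are known. The bases come from the higher-order singular value decomposition [7]. The entropy of a state expanded in a product basis has been studied as an entanglement measure [4, 10], and Enríquez, Puchała and Życzkowski [8] evaluate it in these bases. In quantum chemistry, the entropy of the expansion coefficients has been compared with the sum of single-orbital entropies [2, 11]. Keeping the most probable terms is the idea of classical and quantum source coding [6, 15]. The embedding of a sum of product tensors into a tree network is standard; see [5]. Our contribution is to observe that these ingredients give the theorem of [1] with no loss. We have not found this argument in the literature.

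We claim less novelty for the other direction. Bounding entropy by the weight of trailing singular values follows Schuch, Wolf, Verstraete and Cirac [14]; see also [3, Sections 4 and 7]. Estimating the entanglement of a random state through a second moment goes back to Lubkin [12].

## 3 Preliminaries

**Notation.** Write $[N]=\{1,\dots,N\}$, and $K^c=[N]\setminus K$ for $K\subseteq[N]$. All norms are Euclidean (Frobenius). For a non-zero tensor $\mathcal A$, put $\widehat{\mathcal A}=\mathcal A/\|\mathcal A\|$.

### 3.1 Tensors

We work in $\mathbb R^{D_1\times\cdots\times D_N}$. A *product tensor* is an outer product $\mathbf a^{(1)}\otimes\cdots\otimes\mathbf a^{(N)}$ of vectors. The matrix $[\![\mathcal A;K]\!]$ lists the entries of $\mathcal A$, with the axes in $K$ indexing rows and the other axes indexing columns. Its smaller dimension is

$$D_K=\min\Big\{\prod_{n\in K}D_n,\ \prod_{n\in K^c}D_n\Big\}.$$

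### 3.2 Entropy and Entanglement

The entropy of a finite probability distribution is $H(p)=\sum_i p_i\ln(1/p_i)$. Here and below, terms with $p_i=0$ are omitted. If $q_i\ge0$ and $\sum_iq_i\le1$, then $\sum_ip_i\ln(q_i/p_i)\le\sum_i(q_i-p_i)\le0$. This is Gibbs' inequality:

$$H(p)\le\sum_i p_i\ln(1/q_i).\tag{1}$$

If $p$ is a distribution on a product set, we may take $q$ to be the product of its marginals. This gives *subadditivity*: $H(p)$ is at most the sum of the entropies of its marginals.

**Definition 1.** For $\mathcal A\ne0$, let $\rho_1\ge\dots\ge\rho_{D_K}$ be the squared singular values of $[\![\widehat{\mathcal A};K]\!]$, which sum to one. The *entanglement* of $\mathcal A$ under $(K,K^c)$ is $QE(\mathcal A;K)=H(\rho)$. We set $QE(0;K)=0$.

## 4 Low Entanglement Is Necessary for Fitting a Tensor, and Suffices Already on Single Axes

We first describe the network and the two properties of it that we use (Section 4.1). We then state the theorem of [1] and prove stronger forms of both directions (Section 4.2).

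### 4.1 The Locally Connected Tensor Network

Let $N=2^L\ge2$ and fix a *width* $R\ge1$. Take a perfect binary tree with leaves $1,\dots,N$ from left to right, and let $K_v$ be the set of leaves descending from a node $v$.

Leaf $n$ holds $R$ vectors $\mathcal W_{n,1},\dots,\mathcal W_{n,R}\in\mathbb R^{D_n}$. A non-root inner node $v$, with children $v'$ and $v''$, holds an array $C^v\in\mathbb R^{R\times R\times R}$ and computes

$$\mathcal W_{v,r}=\sum_{i,j=1}^R C^v_{r,i,j}\,\mathcal W_{v',i}\otimes\mathcal W_{v'',j},\qquad r\in[R].\tag{2}$$

The root holds an $R\times R$ matrix and computes a single tensor by the same formula without the index $r$. We call a tensor *generated* if it is the output of the root for some choice of parameters. Scalar multiples of generated tensors are generated.

**Definition 2.** The sets $K_v$, and the partitions $(K_v,K_v^c)$, are called *canonical*. In particular, every singleton is canonical.

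**Lemma 1.**

*(i) If $\mathcal W$ is generated and $K$ is canonical, then $[\![\mathcal W;K]\!]$ has rank at most $R$.*

*(ii) Every sum of at most $R$ product tensors is generated.*

*Proof.* (i) If $K=[N]$, the matrix has one column. Otherwise $K=K_v$ for a non-root node $v$. Expanding (2) along the path from the root to $v$ gives $\mathcal W=\sum_{r=1}^R\mathcal W_{v,r}\otimes\mathcal V_r$, up to the order of axes, where the $\mathcal V_r$ are tensors on the axes $K^c$.

(ii) Pad the sum with zeros and write it as $\sum_{r=1}^R\bigotimes_{n}\mathbf a_r^{(n)}$. Put $\mathcal W_{n,r}=\mathbf a_r^{(n)}$ at the leaves. At every other node, use the array that equals one when all its indices agree and zero otherwise. Then $\mathcal W_{v,r}=\bigotimes_{n\in K_v}\mathbf a_r^{(n)}$, and the root sums over $r$. ∎

### 4.2 The Two Directions

The result to be proved is the following. We omit the trivial case $\mathcal A=0$.

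**Main Theorem** ([1, Theorems 1 and 2]). *Let $\mathcal A\neq0$.*

*(a) If $\epsilon\in[0,\|\mathcal A\|/4]$ and some generated $\mathcal W$ satisfies $\|\mathcal W-\mathcal A\|\le\epsilon$, then for every canonical $K$,*

$$QE(\mathcal A;K)\le\ln R+\frac{2\epsilon}{\|\mathcal A\|}\ln D_K+2\sqrt{\frac{2\epsilon}{\|\mathcal A\|}}.$$

*(b) If $\mathcal A'$ is uniformly distributed on the unit sphere, then for every canonical $K$,*

$$\mathbb E\,QE(\mathcal A';K)\ge\min\{|K|,|K^c|\}\ln\big(\min_nD_n\big)-\ln2-\tfrac12.$$

*(c) If $\epsilon>0$ and every canonical $K$ satisfies*

$$QE(\mathcal A;K)\le\frac{\epsilon^2\ln R}{(2N-3)\|\mathcal A\|^2},$$

*then some generated $\mathcal W$ satisfies $\|\mathcal W-\mathcal A\|\le\epsilon$.*

We deduce it from two theorems.

**Theorem 1.** *Let $\mathcal A\ne0$, and suppose that a generated $\mathcal W$ satisfies $\|\mathcal W-\mathcal A\|\le\eta\|\mathcal A\|$. Then for every canonical $K$,*

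$$QE(\mathcal A;K)\le\ln R+\eta^2\ln D_K+2\eta.\tag{3}$$

*A uniformly random unit tensor $\mathcal A'$ satisfies, for every $K$,*

$$\mathbb E\,QE(\mathcal A';K)\ge\ln D_K-\ln3.\tag{4}$$

*Proof sketch (proof in Appendix B.1).* By Lemma 1(i), the numbers $\rho_d$ with $d>R$ have total weight at most $\eta^2$. Apply (1) with $q$ constant on the first $R$ indices and constant on the rest. For (4), use $H(\rho)\ge-\ln\sum_d\rho_d^2$ and compute the mean of $\sum_d\rho_d^2$. ∎

**Theorem 2.** *For every $\mathcal A\neq0$ there is a sum $\mathcal W$ of at most $R$ product tensors such that*

$$\|\mathcal W-\mathcal A\|^2\le\frac{\|\mathcal A\|^2}{\ln(R+1)}\sum_{n=1}^{N-1}QE(\mathcal A;\{n\}).\tag{5}$$

*Moreover, $\mathcal W$ is non-zero and orthogonal to $\mathcal A-\mathcal W$.*

*Proof.* By scaling, assume $\|\mathcal A\|=1$. For $n<N$, let $X_n=[\![\mathcal A;\{n\}]\!]$, and choose an orthonormal eigenbasis $(\mathbf u^{(n)}_i)_{i\in[D_n]}$ of $X_nX_n^\top$. By Definition 1, the eigenvalues $\|X_n^\top\mathbf u_i^{(n)}\|^2$ form a distribution with entropy $QE(\mathcal A;\{n\})$.

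Expand the first $N-1$ axes of $\mathcal A$ in these bases:

$$\mathcal A=\sum_{d\in[D_1]\times\cdots\times[D_{N-1}]}\mathbf u^{(1)}_{d_1}\otimes\cdots\otimes\mathbf u^{(N-1)}_{d_{N-1}}\otimes\mathbf a_d,\qquad\mathbf a_d\in\mathbb R^{D_N}.\tag{6}$$

The terms are mutually orthogonal product tensors, so $p_d=\|\mathbf a_d\|^2$ is a probability distribution. Contracting axis $n$ with $\mathbf u_i^{(n)}$ retains exactly the terms with $d_n=i$. Hence the $n$th marginal of $p$ is

$$\sum_{d:\,d_n=i}p_d=\|X_n^\top\mathbf u_i^{(n)}\|^2 .$$

Subadditivity gives $H(p)\le\sum_{n<N}QE(\mathcal A;\{n\})$.

Let $\mathcal W$ be the sum of the $R$ terms of (6) with largest norm, or of all terms if there are fewer than $R$. It is non-zero and orthogonal to $\mathcal A-\mathcal W$. Every discarded term has $p_d\le1/(R+1)$, since $R$ other terms have at least its weight. Therefore

$$\|\mathcal A-\mathcal W\|^2\ln(R+1)=\sum_{d\text{ discarded}}p_d\ln(R+1)\le\sum_{d\text{ discarded}}p_d\ln\frac1{p_d}\le H(p).\qquad∎$$

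*Proof of the Main Theorem.* For (a), apply (3) with $\eta=\epsilon/\|\mathcal A\|\le1/4$, and use $\eta^2\le2\eta$ and $\eta\le\sqrt{2\eta}$.

For (b), apply (4), using $\ln D_K\ge\min\{|K|,|K^c|\}\ln(\min_nD_n)$ and $\ln3\le\ln2+\frac12$.

For (c), the tensor $\mathcal W$ of Theorem 2 is generated by Lemma 1(ii). Singletons are canonical and $N\ge2$, so

$$\|\mathcal W-\mathcal A\|^2\le\frac{N-1}{2N-3}\cdot\frac{\ln R}{\ln(R+1)}\cdot\epsilon^2\le\epsilon^2.\qquad∎$$

**The role of locality.** The proof of (c) uses only singletons. Thus a tensor satisfying the hypothesis of (c) can be fitted to the same accuracy after any permutation of its axes. The approximant is a sum of $R$ product tensors, which corresponds to a shallow network in the sense of [5].

The necessary condition does depend on the order of the axes. For example, the outer product of $N/2$ copies of the $2\times2$ identity matrix is generated with width two. Moving its odd axes to the first half produces entanglement $(N/2)\ln2$ between the halves.

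## 5 The Same Bounds Govern Accurate Prediction

We recall the classification setting of [1] (Section 5.1) and recover its criteria for accurate prediction (Section 5.2).

### 5.1 The Data Tensor

An instance consists of vectors $\mathbf x^{(n)}\in\mathbb R^{D_n}$, $n\in[N]$, each of norm at most one, and a label $y\in\{-1,1\}$. The neural network corresponding to a generated $\mathcal W$ outputs $\langle\mathcal W,\bigotimes_n\mathbf x^{(n)}\rangle$. Put

$$\mathcal D_{\rm pop}=\mathbb E\Big[y\bigotimes_{n=1}^N\mathbf x^{(n)}\Big],$$

and assume that it is non-zero. Let $\mathcal D_{\rm emp}$ be the corresponding average over $M$ independent samples. For $\|\mathcal W\|\le1$, the expected hinge loss equals $1-\langle\mathcal W,\mathcal D_{\rm pop}\rangle$. This motivates the following quantity from [1].

**Definition 3.** The *suboptimality in achievable accuracy* is $\mathrm{SubOpt}=\inf\|\widehat{\mathcal W}-\widehat{\mathcal D}_{\rm pop}\|$, where $\mathcal W$ ranges over non-zero generated tensors.

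### 5.2 Population and Empirical Criteria

**Corollary 1.** *For every canonical $K$,*

$$QE(\mathcal D_{\rm pop};K)\le\ln R+\mathrm{SubOpt}^2\ln D_K+2\,\mathrm{SubOpt}.\tag{7}$$

*In the other direction,*

$$\mathrm{SubOpt}^2\le\frac2{\ln(R+1)}\sum_{n=1}^{N-1}QE(\mathcal D_{\rm pop};\{n\}).\tag{8}$$

*In particular, for $\epsilon\in[0,1/4]$ both assertions of [1, Corollary 1] hold:*

- *If $QE(\mathcal D_{\rm pop};K)>\ln R+2\epsilon\ln D_K+2\sqrt{2\epsilon}$ for some canonical $K$, then $\mathrm{SubOpt}>\epsilon$.*
- *If $QE(\mathcal D_{\rm pop};K)\le\epsilon^2\ln R/(8N-12)$ for every canonical $K$, then $\mathrm{SubOpt}\le\epsilon$.*

*Proof sketch (proof in Appendix B.2).* Apply Theorems 1 and 2 to $\widehat{\mathcal D}_{\rm pop}$. Normalizing the approximant at most doubles its squared error. ∎

We also recover the empirical criterion of [1, Corollary 2], with the same constants. This supplement to the main theorem needs one standard concentration inequality.

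**Corollary 2.** *Let $\epsilon\in(0,1/6]$, $\delta\in(0,1)$ and $M\ge8\ln(2/\delta)/(\epsilon^2\|\mathcal D_{\rm pop}\|^2)$. With probability at least $1-\delta$, both implications hold:*

- *If $QE(\mathcal D_{\rm emp};K)>\ln R+3\epsilon\ln D_K+2\sqrt{3\epsilon}$ for some canonical $K$, then $\mathrm{SubOpt}>\epsilon$.*
- *If $QE(\mathcal D_{\rm emp};\{n\})\le\epsilon^2\ln R/(32N-48)$ for every $n$, then $\mathrm{SubOpt}\le\epsilon$.*

*Proof sketch (proof in Appendix B.3).* With the stated probability, the two normalized data tensors are within $0.7\epsilon$ of each other. Apply Theorems 1 and 2 to the empirical one. ∎

## 6 Conclusion

### 6.1 Summary

The sufficient condition of [1] follows from one orthogonal expansion and subadditivity of entropy. The necessary condition follows from a rank bound and Gibbs' inequality. The tree enters only through Lemma 1.

### 6.2 Limitations and Future Work

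**Hypotheses on singular values.** Grasedyck's theorem, which [1] also quotes as a complement to the entanglement criterion, assumes small trailing singular values in place of small entropies. It covers tensors whose single axes are highly entangled. Our argument does not reprove that theorem.

**Locality.** The hypothesis of (c) is strong enough to make the order of the features irrelevant to fitting. Sufficient conditions that reflect this order need finer information, such as the Rényi entropies in [3]. It would be useful to know how well these can be estimated from samples.

## Appendix A: Extension to Data of Any Dimension

For $P$-dimensional data, [1] uses a perfect $2^P$-ary tree with $N^P$ leaves. The canonical sets of axes are again the sets of leaves below a node. Formula (2) now has one summation index and one factor for each child, and the proof of Lemma 1 is unchanged.

No other argument refers to the tree. The Main Theorem and both corollaries therefore hold with $N^P$ in place of $N$. This includes Theorems 3 and 4 of [1], with no reduction to binary trees.

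## Appendix B: Deferred Proofs

### B.1 Proof of Theorem 1

**Proof of (3).** Scale both tensors so that $\|\mathcal A\|=1$. Let $X=[\![\mathcal A;K]\!]$ have squared singular values $\rho_1\ge\dots\ge\rho_{D_K}$ and orthonormal left singular vectors $\mathbf u_d$. Put $t=\sum_{d>R}\rho_d$.

Let $\Pi$ be the orthogonal projection onto the column space of $[\![\mathcal W;K]\!]$. The numbers $\|\Pi\mathbf u_d\|^2$ lie in $[0,1]$, and by Lemma 1(i) they sum to at most $R$. Hence

$$\eta^2\ge\|(I-\Pi)X\|^2=1-\sum_d\rho_d\|\Pi\mathbf u_d\|^2\ge t.$$

This is the Eckart–Young bound.

If $t=0$, then (1) with $q_d=1/R$ for $d\le R$ gives $H(\rho)\le\ln R$. Otherwise $0<t<1$. Apply (1) with $q_d=(1-t)/R$ for $d\le R$ and $q_d=t/D_K$ for $d>R$:

$$H(\rho)\le(1-t)\ln R+t\ln D_K+(1-t)\ln\frac1{1-t}+2t\ln\frac1{\sqrt t}.$$

By $\ln x\le x-1$, the last two terms sum to at most $t+(2\sqrt t-2t)\le2\sqrt t$. Since $t\le\eta^2$, inequality (3) follows.

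**Proof of (4).** Transposing if necessary, take $X=[\![\mathcal A';K]\!]$ to be $m\times k$, with $m=D_K\le k$. Realize it as $X=G/\|G\|$, where $G$ has independent standard Gaussian entries. Then $X$ is independent of $\|G\|$.

A standard Gaussian vector $\mathbf g\in\mathbb R^s$ has $\mathbb E\|\mathbf g\|^4=s(s+2)$. Two independent such vectors have $\mathbb E\langle\mathbf g,\mathbf g'\rangle^2=s$. Summing over pairs of rows of $G$ gives

$$\mathbb E\sum_d\rho_d^2=\mathbb E\|XX^\top\|^2=\frac{\mathbb E\|GG^\top\|^2}{\mathbb E\|G\|^4}=\frac{mk(k+2)+m(m-1)k}{mk(mk+2)}=\frac{m+k+1}{mk+2}\le\frac3m.$$

Two applications of Jensen's inequality now yield

$$\mathbb E H(\rho)\ge-\mathbb E\ln\sum_d\rho_d^2\ge-\ln\mathbb E\sum_d\rho_d^2\ge\ln m-\ln3.\qquad∎$$

The exact formula [16] invoked at this point in [1] concerns complex random states. The computation above is over the reals, as the statement requires.

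### B.2 Proof of Corollary 1

Put $\mathcal A=\widehat{\mathcal D}_{\rm pop}$. For every $\eta>\mathrm{SubOpt}$, some generated tensor lies within $\eta$ of $\mathcal A$. Apply (3) and let $\eta$ decrease to $\mathrm{SubOpt}$ to obtain (7).

For (8), take $\mathcal W$ from Theorem 2, which is generated by Lemma 1(ii). Orthogonality gives $\langle\mathcal A,\mathcal W\rangle=\|\mathcal W\|^2=1-\|\mathcal A-\mathcal W\|^2$. Therefore

$$\mathrm{SubOpt}^2\le\|\widehat{\mathcal W}-\mathcal A\|^2=2-2\|\mathcal W\|\le2-2\|\mathcal W\|^2=2\|\mathcal A-\mathcal W\|^2,$$

and (5) gives (8).

The first listed assertion follows from (7) by contraposition, since $\epsilon^2\le2\epsilon$ and $\epsilon\le\sqrt{2\epsilon}$. The second follows from (8), since $2(N-1)\le8N-12$. ∎

### B.3 Proof of Corollary 2

We use McDiarmid's inequality [13]. If a function $f$ of $M$ independent variables changes by at most $c$ whenever one variable is changed, then for $s>0$,

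$$\Pr(f\ge\mathbb Ef+s)\le\exp\big(-2s^2/(Mc^2)\big).$$

We also use a fact from plane geometry. If $\mathcal V\neq0$ and $\|\mathcal U-\mathcal V\|\le\eta\|\mathcal V\|$ with $\eta\le1/2$, then $\mathcal U\ne0$ and the angle between $\mathcal U$ and $\mathcal V$ is at most $\arcsin\eta$. A chord is no longer than its arc, and $\arcsin$ is convex on $[0,1/2]$, so

$$\|\widehat{\mathcal U}-\widehat{\mathcal V}\|\le\arcsin\eta\le\frac\pi3\,\eta.\tag{9}$$

Let $f=\|\mathcal D_{\rm emp}-\mathcal D_{\rm pop}\|$. The sampled tensors are independent and have norm at most one. Thus $\mathbb Ef\le(\mathbb Ef^2)^{1/2}\le M^{-1/2}$, and we may take $c=2/M$. With probability at least $1-\delta$,

$$f^2\le\frac{\big(1+\sqrt{2\ln(1/\delta)}\big)^2}{M}\le\Big(\frac1{\ln2}+2\Big)\frac{\ln(2/\delta)}M\le\frac49\,\epsilon^2\|\mathcal D_{\rm pop}\|^2.$$

The middle step is Cauchy–Schwarz, and the last uses $1/\ln2+2<32/9$. On this event, (9) gives

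$$\|\widehat{\mathcal D}_{\rm emp}-\widehat{\mathcal D}_{\rm pop}\|\le\frac{2\pi}{9}\,\epsilon\le0.7\epsilon.$$

Suppose that $\mathrm{SubOpt}\le\epsilon$. Then some generated tensor lies within $3\epsilon$ of $\widehat{\mathcal D}_{\rm emp}$. By (3) and $3\epsilon\le1$, every canonical $K$ satisfies

$$QE(\mathcal D_{\rm emp};K)\le\ln R+9\epsilon^2\ln D_K+6\epsilon\le\ln R+3\epsilon\ln D_K+2\sqrt{3\epsilon}.$$

This proves the first implication.

Under the hypothesis of the second, Theorem 2 and Lemma 1(ii) give a generated $\mathcal W$ within $\epsilon/4$ of $\widehat{\mathcal D}_{\rm emp}$, because $(N-1)/(32N-48)\le1/16$. By (9), $\|\widehat{\mathcal W}-\widehat{\mathcal D}_{\rm emp}\|\le\pi\epsilon/12\le0.3\epsilon$. The triangle inequality gives $\mathrm{SubOpt}\le\epsilon$. ∎
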